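# Almost Global Distance-Based Control of Generic Rigid Formations by Scheduled Link Delays

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper shows that time-delay in the communication links can cure the main defect of distance-based formation control, which is convergence to a wrong shape. We consider single-integrator agents in dimension $d\ge2$ that run an analytic gradient law, using their own current positions and delayed positions of their neighbors. The graph is any rigid graph, and the desired distances come from a generic configuration. First, for almost every choice of ratios between the link delays, sufficiently long constant delays make every incorrect equilibrium unstable, while every correct formation remains exponentially stable. Second, time-varying delays alone can steer the agents arbitrarily close to any configuration, from any start that is neither an equilibrium nor contained in a hyperplane. Third, there is a single delay schedule, fixed in advance and independent of the state, under which all distance errors converge to zero from an open set of initial configurations of full measure. The schedule depends on the desired formation and replays old messages. Its delays may be unbounded, although each link stores a bounded number of messages. No bound on the convergence time is obtained.

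**Index Terms—** Agents-based systems, delay systems, formation control, graph rigidity, stability of nonlinear systems.

## I. Introduction

Formation control asks a group of agents to take up a geometric pattern using local information. In distance-based control, the pattern is specified by the edge lengths of a rigid graph, and the standard controller is the negative gradient of a potential that penalizes length errors [2], [3]. Its weakness is that the potential is not convex. It has incorrect critical points [4], and these can be local minima even for four agents on a complete graph [5]. Most guarantees are therefore local. Almost global convergence is known for special graphs, such as triangulated ones [6], and has also been pursued by adding perturbation terms to the controller [7].

Time-delay is usually treated as a further obstacle. Consensus tolerates constant link delays of any length [8], [9], and sufficient conditions on the delay are available for formation laws in local frames [10]. Aryankia and Selmic [1] give a distance-based backstepping controller for nonlinear agents with state delay. Their theorem requires small initial distance errors, and they leave delay in the links as future work.

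In this paper, the objective is to show that these two issues are connected: link delays can remove the restriction to small initial errors. An incorrect equilibrium always has a compressed edge, and a compressed edge whose ends react to old information buckles sideways. A correct formation has no such edge.

Changing the stability of a solution through delayed terms that vanish on it is the idea of Pyragas [11]. The treatment of long independent delays as independent phases comes from [12], [13]. Controllability of formations has been studied with the interaction weights as inputs [14]. Here the weights and the law are fixed, and only the age of the information varies. To our knowledge, the following results are new. They concern single-integrator agents and the analytic laws of Assumption 1. The main contributions are:

(i) For a generic rigid formation and generic, sufficiently long constant delays, an equilibrium is stable if and only if all its distances are correct (Theorem 1).

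(ii) On any connected graph, delays make the system approximately controllable from every configuration that is not an equilibrium and does not lie in a hyperplane (Theorem 2).

(iii) For a generic rigid formation, one open-loop schedule of possibly unbounded delays makes the unmodified law converge to the desired distances from almost every initial configuration (Theorem 3).

## II. Preliminaries and Problem Formulation

### A. Preliminaries

Let $G=(V,E)$ be an undirected graph on $N\ge d+1$ vertices, where $d\ge2$, and let $N_i$ be the set of neighbors of $i$. An *arc* is an ordered pair $(i,j)$ with $j\in N_i$. A configuration $p=(p_1,\dots,p_N)\in\mathbb R^{dN}$ is *spanning* if its points do not lie in a hyperplane.

For $F\subset E$, let $m_F(p)=(\|p_i-p_j\|^2)_{\{i,j\}\in F}$. The framework $(G,p)$ is *infinitesimally rigid* if $Dm_E(p)$ has rank $dN-d(d+1)/2$. The graph is *rigid* if this holds for some $p$, and it is then connected. An infinitesimally rigid framework is spanning, the edges at each vertex span $\mathbb R^d$, and $\ker Dm_E(p)$ is the tangent space to the set of congruent copies of $p$ [15].

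We use the following standard facts.

- **(F1)** The orbit of a point under a family of analytic vector fields is a connected immersed analytic submanifold, whose tangent spaces are spanned by the Lie algebra of the family. From any point of the orbit, a nonempty open subset of the orbit is reachable in forward time (Nagano–Sussmann and Krener; see [16]).
- **(F2)** On a finite interval, a trajectory whose velocity is a convex combination of finitely many smooth fields is a uniform limit of trajectories that switch finitely often among them [16]. For constant weights, fast periodic switching suffices.
- **(F3)** A bounded trajectory of an analytic gradient flow converges [17]. Outside a null set of initial points, the limit is a *second-order* critical point, meaning that its Hessian is positive semidefinite (the center-stable manifold argument; see [18]).
- **(F4)** An equilibrium of a smooth retarded equation is unstable if it has a characteristic root with positive real part. If the only root with $\operatorname{Re}\lambda\ge0$ is a semisimple zero, the solutions of the linearization converge exponentially to constants [19].

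**Lemma 1.** Let $G$ be rigid. For $p^*$ outside a null set that depends only on $G$ and $d$, the lengths $d_{ij}=\|p_i^*-p_j^*\|$ are positive and have the following properties.

(a) Every configuration with these edge lengths is infinitesimally rigid.

(b) Suppose that each edge $e$ of a configuration $q$ has length $d_e$ or $0$, and that the edge $\{i,j\}$ has length $0$. Then some $x\in\ker Dm_E(q)$ has $x_i\ne x_j$.

*Proof:* Let $r_F$ be the maximal rank of $Dm_F$. Let $Z$ be $\mathbb R^{dN}$ or one of the subspaces $\{x_i=x_j\}$. By the semialgebraic Sard theorem [20], the values taken by $m_F|_Z$ at points where its rank is below $r_F$ form a set of dimension below $r_F$. The preimage of this set under $m_F$ is null. Exclude these finitely many preimages, together with the configurations that have coincident points.

Taking $F=E$ and $Z=\mathbb R^{dN}$ gives (a). For (b), let $F$ consist of the edges of nonzero length, and let $Z=\{x_i=x_j\}$. Then $q\in Z$, $m_F(q)=m_F(p^*)$, and $\ker Dm_E(q)=\ker Dm_F(q)$. If this kernel were contained in $Z$, the rank of $m_F|_Z$ at $q$ would be at most $r_F-d$, which has been excluded. ∎

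### B. Problem Formulation

Each agent knows its own position and receives those of its neighbors with delays $\tau_{ij}(t)\ge0$:

$$\dot p_i(t)=\sum_{j\in N_i}f_{ij}\big(p_j(t-\tau_{ij}(t))-p_i(t)\big),\qquad f_{ij}(z)=\omega_{ij}(\|z\|)\,z. \tag{1}$$

For an edge $e=\{i,j\}$ we have $\omega_{ij}=\omega_{ji}=\omega_e$, and we write $f_e$ and $d_e$ likewise.

**Assumption 1.** For each edge, $z\mapsto\omega_e(\|z\|)$ is real analytic on $\mathbb R^d$, $\omega_e'(r)>0$ for $r>0$, and $\omega_e(d_e)=0$, where $d_e>0$.

**Assumption 2.** The graph is rigid, and the desired lengths are as in Lemma 1.

Assumption 1 covers the usual law $\omega_e=k_e(r^2-d_e^2)$ of [3], with any positive gains. For every $\epsilon>0$, it also covers

$$\omega_e(r)=k_v\Big(1-\sqrt{(d_e^2+\epsilon^2)/(r^2+\epsilon^2)}\Big). \tag{2}$$

The control objective is $\|p_i-p_j\|\to d_{ij}$ for all $\{i,j\}\in E$.

**Remark 1.** With $\epsilon=0$, (2) is the law built from the normalized rigidity matrix in [1]. There the velocity command also contains a broadcast tracking term common to all agents. System (1) describes that outer loop in the frame moving with the common term, when the inner velocity loop is exact. The unknown agent dynamics of [1] are not modeled here.

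Let $U_e(z)=\int_{d_e}^{\|z\|}\omega_e(r)r\,dr$ and $M(p)=\sum_{\{i,j\}\in E}U_{ij}(p_j-p_i)$. Without delays, (1) is the gradient flow $\phi_t$ of $M$, which preserves the centroid. For $z=ru$ with $\|u\|=1$,

$$H_e(z):=Df_e(z)=\omega_e(r)I+r\omega_e'(r)\,uu^T. \tag{3}$$

Delays do not change the equilibria. Let $\mathcal D=\{M=0\}$ be the set of *correct* formations, and call every other equilibrium *spurious*. Let $\mathcal L$ be the set of spurious equilibria that are second-order critical points of $M$. For sets invariant under translations, compactness is always meant modulo translations.

## III. Formation Control with Link Delays

### A. Constant Delays

**Lemma 2.** Under Assumption 1, let $q\in\mathcal D$ be infinitesimally rigid, and let the delays be arbitrary constants. Every solution whose initial history is within a sufficiently small distance $\rho$ of $q$ stays within $O(\rho)$ of $q$ and converges exponentially to a congruent copy of $q$.

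*Proof:* We use the passivity argument of [9] in the frequency domain. At $q$, (3) gives $H_e=b_eb_e^T$, with $b_e\neq0$ parallel to the edge. The characteristic matrix satisfies

$$(\Delta(\lambda)x)_i=\lambda x_i+\sum_{j\in N_i}b_{ij}r_{ij},\qquad r_{ij}=b_{ij}^T(x_i-e^{-\lambda\tau_{ij}}x_j).$$

For $\operatorname{Re}\lambda\ge0$, summing over arcs gives $\operatorname{Re}x^*\Delta(\lambda)x\ge\frac12\sum|r_{ij}|^2$. Thus $\Delta(\lambda)x=0$ forces all $r_{ij}=0$, and then $\lambda x=0$. The matrix $\Delta(0)$ is symmetric with kernel $\ker Dm_E(q)$. On this kernel,

$$x^T\Delta'(0)x=\|x\|^2+\sum\tau_{ij}(b_{ij}^Tx_i)^2>0\qquad(x\neq0),$$

so the zero root is semisimple.

By (F4), after a fixed time a linearized history of norm $\rho$ is within $\rho/4$ of a constant in the kernel. The nonlinear solution differs by $O(\rho^2)$ over this time, and the kernel is tangent to the set of congruent copies. The distance to that set is therefore halved, with displacement $O(\rho)$. The constants are the same at all congruent copies, so the estimate can be iterated. ∎

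Under Assumption 2, $\mathcal D$ is compact and each congruence class in it is isolated. There are thus finitely many classes, and Lemma 2 holds uniformly on $\mathcal D$.

**Lemma 3.** Under Assumptions 1 and 2, the spurious equilibria form a compact set, and each has an edge shorter than its desired length. Every $q\in\mathcal L$ is spanning and has an edge $e$ with length in $(0,d_e)$.

*Proof:* Let $\ell_e$ be the edge lengths of an equilibrium $q$. Taking the inner product of the $i$th equilibrium equation with $q_i$ and summing gives

$$\sum_e\omega_e(\ell_e)\ell_e^2=0. \tag{4}$$

Each term is bounded below and tends to infinity with $\ell_e$, so the equilibria form a compact set. By Lemma 2, the spurious ones stay away from $\mathcal D$.

If no length lies in $(0,d_e)$, then (4) shows that every length is $0$ or $d_e$. If $q$ is spurious, some length is then $0$. The vector $x$ of Lemma 1(b) makes the Hessian negative, because $\omega_e(0)<0$. This proves both statements about short edges.

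Finally, suppose that a spurious $q$ lies in a hyperplane with unit normal $n$. On $x_i=\xi_in$, the Hessian equals $\sum\omega_e(\ell_e)(\xi_i-\xi_j)^2$. Let $\xi$ run through the $d$ coordinates of $p^*$ and add. By (4), the result is $\sum\omega_e(\ell_e)(d_e^2-\ell_e^2)<0$, so $q\notin\mathcal L$. ∎

The instability of such flat equilibria without delay is known; see [21].

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $\theta_e>0$, $e\in E$, be linearly independent over $\mathbb Q$. There is $T_0$ such that, for all $T\ge T_0$, the constant delays $\tau_{ij}=\tau_{ji}=T\theta_{ij}$ give every spurious equilibrium a characteristic root with positive real part. Hence an equilibrium of (1) is stable if and only if it is a correct formation.

*Proof:* The characteristic matrix at an equilibrium is

$$\Delta(\lambda)=\lambda I+D-\sum_ee^{-\lambda T\theta_e}A_e.$$

Here $D$ is block diagonal with blocks $D_i=\sum_{j\in N_i}H_{ij}$, and $A_e$ has $H_e$ in blocks $(i,j)$ and $(j,i)$. Suppose that $T_n\to\infty$ and that the spurious equilibria $q_n$ have no root with positive real part. After translating and passing to a subsequence, $q_n$ converges to a spurious $q$. Choose an edge $e_0$ with $\omega_{e_0}<0$ at $q$, and a unit vector $w$ perpendicular to it.

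For real $\lambda\geq 0$, the matrix $\Delta(\lambda)$ is symmetric, and it is positive definite for large $\lambda$. Since there is no positive root, $\Delta(0)\succeq0$ at each $q_n$. Its principal submatrices on pairs of neighbors give $D_n\succeq0$ and

$$A_{e,n}=D_n^{1/2}B_{e,n}D_n^{1/2},\qquad B_{e,n}=B_{e,n}^T,\quad\|B_{e,n}\|\le1.$$

Let $\mu_{k,n}$ be the eigenvalues of $D_n$. Pass to a subsequence along which $B_{e,n}\to B_e$, orthonormal eigenvectors of $D_n$ converge, and each sequence $T_n\mu_{k,n}$ is either bounded or tends to infinity. Let $P$ be the orthogonal projection onto the limiting eigenvectors of the second kind.

Put $s_{e_0}=-1$ and $s_e=1$ for $e\ne e_0$. By Kronecker's theorem, there are $y_n\to\infty$ with $e^{-\mathrm iy_n\theta_e}\to s_e$ for all $e$. By repeating terms, we can let $y_n$ grow more slowly than every unbounded sequence $T_n\mu_{k,n}$.

Set $\lambda=(\sigma+\mathrm iy_n)/T_n$. Then $D_n(\lambda I+D_n)^{-1}\to P$, and

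$$\frac{\det\Delta(\lambda)}{\det(\lambda I+D_n)}\to\det Q(\sigma),\qquad Q(\sigma)=I-\sum_es_ee^{-\sigma\theta_e}PB_eP,$$

locally uniformly on $\operatorname{Re}\sigma>0$.

The eigenvectors discarded by $P$ lie in $\ker D$, so $v=D^{1/2}(\mathbf 1_N\otimes w)$ satisfies $Pv=v$. The Hessian of $M$ annihilates translations. Therefore

$$v^TQ(0)v=2(\mathbf 1_N\otimes w)^TA_{e_0}(\mathbf 1_N\otimes w)=4\omega_{e_0}<0.$$

For real $\sigma$, the matrix $Q(\sigma)$ is symmetric, and it tends to $I$ as $\sigma\to\infty$. Thus $\det Q$ has a positive zero and is not identically zero. Hurwitz's theorem gives a root of $\det\Delta$ with positive real part for large $n$, a contradiction. The last assertion follows from (F4) and Lemma 2. ∎

**Remark 2.** Lemma 2 and Theorem 1 also hold for (2) with $\epsilon=0$, at all equilibria where that law is defined. In that case $H_e\preceq k_vI$, so $D_i\succeq0$ forces $\ell_e\ge d_e/N$. The sequence $q_n$ thus stays away from the singularities, and the proof is unchanged.

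Theorem 1 does not exclude periodic or traveling motions. To obtain convergence, we let the delays vary.

### B. Control Algorithm Design

A *program* is a finite sequence of time segments. During a segment, each arc $(i,j)$ is either *live*, with zero delay, or *held* at one earlier position of agent $j$. That position is taken from the start of the current segment, from the start of an earlier segment, or from a given finite set of *stored* configurations. The initial configuration is always stored. A program specifies durations and sample labels only, so it is an open-loop delay signal.

Solutions exist throughout every program. Indeed, for an agent farther from the origin than all other agents and samples, the attractive terms point inward and the repulsive terms are bounded. The final configuration is analytic in the durations and the initial data.

Call the initial data *active* if $p(0)$ is spanning and some choice of stored samples gives some agent a nonzero velocity at $p(0)$. In particular, every spanning configuration that is not an equilibrium is active. Call a record of past positions *rich* if, for every arc $(i,j)$ and every $x\in\mathbb R^d$, the vectors $f_{ij}(y-x)$, with $y$ a recorded position of $j$, do not lie in an affine hyperplane.

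**Lemma 4.** Let $G$ be connected and let Assumption 1 hold. From active initial data, some program produces a finite rich record.

*Proof:* Consider programs without live arcs. After such a program, agent $i$ has at its disposal the fields

$$x\mapsto\sum_{j\in N_i}f_{ij}(y_j-x), \tag{5}$$

where $y_j$ is any stored or past position of $j$. Let $O_i$ be the orbit of $p_i(0)$ under these fields. It contains the current position of $i$, and extending the program can only enlarge it. Fix a program that maximizes $\sum_i\dim O_i$.

By (F1), an extension can bring $j$ to any point $y$ of some nonempty open subset of $O_j$. By maximality, $f_{ij}(y-x)-f_{ij}(p_j(0)-x)\in T_xO_i$ for all $x\in O_i$. By analyticity, this holds for all $y\in O_j$. Differentiating, and then exchanging $i$ and $j$, gives

$$H\,T_yO_j\subset T_xO_i,\qquad H\,T_xO_i\subset T_yO_j,\qquad H=H_{ij}(y-x). \tag{6}$$

Suppose first that $r=\|y-x\|$ is nonconstant on $O_i\times O_j$ for some edge. The eigenvalues $\omega$ and $\omega+r\omega'$ of $H$ are distinct for $r>0$. They and their sum have isolated zeros. Hence there is an open product set on which $r>0$, $dr\ne0$, and $H$ is invertible and a polynomial in $H^2$.

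On that set, (6) makes $T_xO_i$ invariant under $H^2$, hence under $H$, and so $T_xO_i=T_yO_j$. Since $x$ and $y$ vary independently, this is a fixed subspace. It is not perpendicular to $y-x$, because $dr\ne0$, so by (3) it contains $y-x$. By analyticity, $O_i$ and $O_j$ are open subsets of one affine subspace of positive dimension. The distance is then nonconstant on every edge at $i$ or $j$, and the conclusion spreads through $G$. Since $p(0)$ is spanning, every $O_i$ is open in $\mathbb R^d$.

Suppose instead that $r$ is constant for every edge. Differentiating $r^2$ shows that $y-x$, $T_xO_i$ and $T_yO_j$ are mutually perpendicular. By activity, some $O_i$ has positive dimension. Then (3) and (6) force $r=d_{ij}$ for all $j\in N_i$, so $f_{ij}(p_j(0)-x)=0$ on $O_i$. Taking $i$ to be the active agent, some stored $v_j$ has $f_{ij}(v_j-p_i(0))\ne0$. Use $v_j$ on this arc and the time-zero samples on the others. The resulting field equals $f_{ij}(v_j-x)$ on $O_i$, so $O_i$ contains a straight segment. This is impossible, since $O_i$ lies on a sphere.

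Thus every $O_i$ is open. For fixed $x$, unit $w$ and $c\in\mathbb R$, the analytic set $\{y:w^Tf_e(y-x)=c\}$ has dimension at most $d-1$. The parameters $(x,w,c)$ have dimension $2d$. Hence the $(2d+1)$-tuples contained in some such set are the projection of an analytic set of dimension at most

$$2d+(2d+1)(d-1)=(2d+1)d-1,$$

and they form a null set. By (F1) and Fubini's theorem, each agent can successively visit $2d+1$ points whose tuple avoids these null sets. The resulting record is rich. ∎

**Theorem 2.** Let $G$ be connected and let Assumption 1 hold. From active initial data, every nonempty open subset of $\mathbb R^{dN}$ can be reached by a program.

*Proof:* Begin with the program of Lemma 4. We continue it so that the path of every agent is dense in $\mathbb R^d$.

*Step 1: Invariant sets.* Holding the time-zero samples brings each agent into a fixed closed ball $\mathcal B$ and keeps it there. A *move* of an agent is a finite sequence of fields (5), with rational sample times and durations. Enumerate the pairs consisting of a rational open ball and a move. Each agent repeats two operations:

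1. It holds the time-zero samples for at least one time unit, and until it is in $\mathcal B$.
2. It executes the first unused pair whose ball contains its position and whose sample times have passed.

Let $Y_i$ be the closure of its path, and let $x_i^0$ be an accumulation point of the starting points of its moves. Every pair whose ball contains $x_i^0$ is eventually executed.

Let $S_i$ be the closure of the set reachable from $x_i^0$ using the fields (5) with $y_j\in Y_j$. By continuity, $S_i\subset Y_i$. Each $S_i$ is closed, connected, and forward invariant under these fields, in particular when $y_j\in S_j$. By richness, $d$ of the fields are independent at any given point. Composing their flows for short times shows that $S_i$ is the closure of its interior. We prove that $S_i=\mathbb R^d$.

*Step 2: Directions at infinity.* Define the closed convex cone

$$K=\{c:\ S_i+tc\subset S_i\ \text{for all } i\text{ and all } t\ge0\}.$$

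Suppose that $y_n\in S_j$ tends to infinity with $y_n/\|y_n\|\to c$. For a neighbor $i$, the direction of the field (5) that uses $y_n$ tends to $c$ uniformly on compact sets. Thus $S_i+tc\subset S_i$. By connectivity of $G$, we get $c\in K$.

Assume, for a contradiction, that $K\ne\mathbb R^d$. Let $\Lambda=K\cap(-K)$ and

$$W=\{w\in\Lambda^\perp\setminus\{0\}:\ w^Tc<0\text{ for all nonzero }c\in K\cap\Lambda^\perp\}.$$

This is a nonempty open subset of $\Lambda^\perp$. Each $S_i$ is invariant under $\Lambda$, and the directions at infinity of $S_i\cap\Lambda^\perp$ lie in $K\cap\Lambda^\perp$. Hence $h_i(w)=\max_{x\in S_i}w^Tx$ is attained for every $w\in W$.

*Step 3: Force balance.* Fix $w\in W$ and any maximizers $x_i\in S_i$. Invariance gives

$$\sum_{j\in N_i}w^Tf_{ij}(y_j-x_i)\le0\qquad\text{for all }y_j\in S_j. \tag{7}$$

For $y_j=x_j$, the left sides sum to zero over $i$, because each $f_e$ is odd. Each is therefore zero.

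For an edge $e=\{i,j\}$, put $g(w)=h_j(w)-h_i(w)$ and $\ell=\|x_j-x_i\|$. Changing one sample in (7) gives

$$\omega_e(\|y-x_i\|)\,w^T(y-x_i)\le\omega_e(\ell)g(w),\qquad y\in S_j, \tag{8}$$

$$\omega_e(\|x_j-x\|)\,w^T(x_j-x)\ge\omega_e(\ell)g(w),\qquad x\in S_i. \tag{9}$$

*Step 4: We show that $g=0$ on $W$.* If $\Lambda\ne0$, every point of $x_j+\Lambda$ is a maximizer. Then (8) makes $\omega_e(\|x_j+z-x_i\|)g(w)$ independent of $z\in\Lambda$, so $g(w)=0$.

Now let $\Lambda=0$. We first exclude the case $g(w)>0$, $\ell<d_e$. In this case the right side of (8) is negative. Since $S_j$ is connected,

$$w^Ty>h_i(w)\quad\text{and}\quad\|y-x_i\|<d_e\qquad\text{for all }y\in S_j. \tag{10}$$

The first inequality forces $K=0$. All the sets are then compact, and $W=\mathbb R^d\setminus\{0\}$.

Take any $w'$ with $g(w')>0$, and apply (9) at $w'$ with $x$ equal to the original $x_i$. By (10), the left side is negative. Hence the maximizers for $w'$ are also closer than $d_e$, and $S_j$ lies strictly above $S_i$ in direction $w'$. Since $S_j$ contains a ball, $g$ is bounded away from zero on the unit vectors where it is positive. The unit sphere is connected, so $g>0$ everywhere on it. But (10) gives $g(-w)<0$, a contradiction.

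By symmetry in $i$ and $j$, we now have $\omega_e(\ell)g^2\ge0$ on every edge. Multiplying the equality case of (7) by $h_i(w)$ and summing gives $\sum_e\omega_e(\ell)g^2=0$. Thus $\omega_e(\ell)g=0$ on every edge, and (8) becomes

$$(\|y-x_i\|-d_e)\,w^T(y-x_i)\le0,\qquad y\in S_j. \tag{11}$$

It follows that the hyperplane $w^Ty=h_i(w)$ contains no interior point of $S_j$. Otherwise, a small displacement of that point would violate (11): along $w$ if $\|y-x_i\|\ge d_e$, and along $-w$ if $\|y-x_i\|<d_e$.

Suppose that $g(w)>0$, and take an interior point $y$ of $S_j$ with $w^Ty>h_i(w)$. If $K$ contains some $c\ne0$, the ray $y+tc$ consists of interior points and crosses that hyperplane. If $K=0$, the function $w'\mapsto w'^Ty-h_i(w')$ is positive at $w$ and negative at $-w$, so it vanishes at some $w'\ne0$. Both cases contradict the preceding paragraph. Hence $g\le0$, and by symmetry $g=0$.

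*Step 5: Conclusion.* The convex functions $h_i$ and $h_j$ agree on $W$. At a point of differentiability they have a common maximizer $x_i=x_j$. An interior point $y$ of $S_j$ with $\|y-x_i\|<d_e$ makes the left side of (8) positive, while the right side is zero. This contradiction proves that $K=\mathbb R^d$, and so $Y_i=S_i=\mathbb R^d$.

After a finite time, each agent has therefore visited points as far away as we wish, near each of the $2d$ coordinate half-axes. With these samples, the convex hull of the fields (5) contains any prescribed ball of velocities throughout any prescribed bounded region. Return all agents to $\mathcal B$. By (F2), a program then makes them follow, as closely as desired, straight paths to any given configuration in unit time. ∎

## IV. Main Result

**Theorem 3.** Under Assumptions 1 and 2, there are delay signals $\tau_{ij}(t)\in[0,t]$, depending only on $G$, $d$ and the functions $\omega_e$, with the following properties.

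(a) For every $p(0)$ in an open set whose complement has Lebesgue measure zero, the solution of (1) converges to a correct formation.

(b) A solution starting within a sufficiently small distance $\rho$ of a correct formation stays within $O(\rho)$ of it.

(c) We have $t-\tau_{ij}(t)\to\infty$, and each link needs to store only a bounded number of positions at any time.

### A. Stability Analysis

If $\mathcal L$ is empty, zero delays suffice by (F3) and Lemma 2. Assume from now on that it is nonempty.

The difficulty is that the schedule cannot know how close the state is to a spurious equilibrium, and it must not disturb solutions that have already succeeded. We resolve this with long holds. They move the state a definite distance from $\mathcal L$, however close it starts, and they leave correct formations almost at rest.

Fix an open neighborhood $\mathcal N=\{\operatorname{dist}(p,\mathcal D)<\rho_0\}$ on which Lemma 2 applies with zero delay. Holding both arcs of $e=\{i,j\}$ at a configuration $y$, with the other arcs live, gives the gradient flow of

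$$M_y^e(p)=M(p)-U_e(p_j-p_i)+U_e(y_j-p_i)+U_e(y_i-p_j).$$

Holding all arcs at $y$ gives the gradient flow of $M_y^{\rm all}(p)=\sum_i\sum_{j\in N_i}U_{ij}(y_j-p_i)$. The effect of reading a stored configuration $v$ at the configuration $y$ is measured by

$$\gamma(y,v)=\max_{\text{arcs }(i,j)}\|f_{ij}(v_j-y_i)-f_{ij}(y_j-y_i)\|.$$

Let $\mathcal L_\delta$ be the closed $\delta$-neighborhood of $\mathcal L$. By Lemma 3 and compactness, there is $c_0>0$ such that, for small $\delta$, every $y\in\mathcal L_\delta$ is spanning and has an edge with length in $[c_0,d_e-c_0]$. Call such an edge *compressed*.

**Lemma 5.** There are $\beta\in(0,\frac12]$, $\delta>0$, $R>0$ and a finite set $\mathcal T\subset[0,1]$ with the following property. Let $y\in\mathcal L_\delta$, and let $e$ be compressed at $y$. For almost every $p$ with $\|p-y\|\le1$, the gradient flow of

$$(1-\beta)M_y^e+\beta M_y^{\rm all} \tag{12}$$

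from $p$ converges to a point $p'$ with

$$\|p'-y\|<R,\qquad\max_{t\in\mathcal T}\gamma(y,\phi_t(p'))>2\delta. \tag{13}$$

*Proof:* The potentials (12) are coercive in $p-y$, uniformly for $\beta\le\frac12$ and $y$ near $\mathcal L$. This gives $R$. By (F3), the limit is second-order for almost every $p$.

Consider the triples $(q,e,p')$ in which $q\in\mathcal L$, $e$ is compressed at $q$, and $p'$ is a second-order critical point of $M_q^e$ with $\|p'-q\|\le R$. They form a compact set, which contains all limits of the triples $(y,e,p')$ as $\beta,\delta\to0$. By a finite covering, it suffices to show for each such triple that $\gamma(q,\phi_t(p'))>0$ for some $t\in[0,1]$.

Suppose not. Write $q_j-q_i=\ell u$ and $f_e(\ell u)=-au$, where $\|u\|=1$ and $\ell,a>0$. The equation $f_e(z)=-au$ has finitely many solutions, all of the form $z=su$. Exactly one has $s<0$, say $s=-s_0$ with $s_0>d_e$. The others have $0<s<d_e$.

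Since $\gamma$ vanishes along $\phi_t(p')$, agents $i$ and $j$ do not move, and

$$q_j-p_i'=s_1u,\qquad p_j'-q_i=s_2u$$

for two of these solutions. Agent $i$ is at rest at $p'$ both when $e$ is live and when it is held. Hence $p_j'-p_i'=(s_1+s_2-\ell)u$ is also a solution.

On a translation of all agents by a unit vector perpendicular to $u$, the Hessian of $M_q^e$ equals

$$\omega_e(|s_1|)+\omega_e(|s_2|)=-a(1/s_1+1/s_2).$$

This is nonnegative only if $s_1=s_2=-s_0$. But then $s_1+s_2-\ell<-s_0$, which is not a solution. ∎

We need two further ingredients.

*A randomizing program.* Apply Lemma 4 to one spanning configuration that is not an equilibrium. By richness, we can append $dN$ segments whose velocity fields are independent at the endpoint. Call the resulting sequence of sample labels $\mathsf R$, and let $\theta\in[0,\infty)^m$ be its durations. The endpoint has derivative of rank $dN$ in $\theta$ at one pair $(p,\theta)$, namely when the appended durations vanish. By analyticity, this holds at almost every pair. Consequently, for almost every $p$, the endpoint of $\mathsf R$ has a density when $\theta$ is uniform on $[0,1]^m$.

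*A finite list of maneuvers.* Suppose that $y^1,\dots,y^n\in\mathcal L_\delta$, and that each $y^{s+1}$ is obtained by the undelayed flow from a point $p'$ satisfying (13) with $y=y^s$. Let $v^s=\phi_t(p')$ attain the maximum in (13). The distances $\|v^s-y^s\|$ are uniformly bounded. So are the distances $\|y^{s+1}-y^s\|$, because the centroid is preserved. We claim that, for a fixed sufficiently large $n$,

$$\gamma(y^k,v)\ge\delta\quad\text{for some }s<k\le n\text{ and some }v\in\{y^s,v^s\}. \tag{14}$$

If some $y^k$ is far enough from $y^1$, take $v=y^1$, since $\|f_e(z)\|\to\infty$ as $\|z\|\to\infty$. Otherwise all $y^s$ lie in a ball of fixed radius. For large $n$, two of them, $y^s$ and $y^k$ with $s<k$, are then so close that $\gamma(y^k,v^s)\ge\gamma(y^s,v^s)-\delta$. This proves (14).

The pair $(y^k,v)$ thus belongs to the compact set

$$\mathcal C=\{(y,v):\ y\in\mathcal L_\delta,\ \|v-y\|\le R',\ \gamma(y,v)\ge\delta\},$$

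for a fixed $R'$. Each pair in $\mathcal C$ is active initial data, since $y$ is spanning and two available velocities differ. By Theorem 2 and compactness, there is a finite list of programs, called *maneuvers*, such that every pair in $\mathcal C$ is taken into $\mathcal N$ by one of them.

An *epoch* is a program of the following form, for some $k\le n$.

1. For $s=1,\dots,k$, keep all arcs live for a time $a_s\ge1$, and call the resulting configuration $y^s$. If $s<k$, follow this by $\mathsf R$ with durations in $[0,1]^m$, and then by a *hold* of duration $b_s$. The hold is periodic, with period $\eta_s\le1$. For a fraction $1-\beta$ of each period one edge $e_s$ is held at $y^s$, and for the remainder all arcs are held at $y^s$.
2. Either stop, or run one maneuver. Its stored configuration is, for some $s<k$, either $y^s$ or the configuration at a time $t\in\mathcal T$ after the $s$th hold.

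We also allow all durations to be multiplied by a common factor in $[1,2]$.

**Lemma 6.** There are $C,\rho_1>0$ such that, during any epoch, a solution starting within $\rho\le\rho_1$ of $q\in\mathcal D$ stays within $C\rho$ of $q$.

*Proof:* An epoch has a bounded number of stages, so it suffices to treat each kind. Live stages are covered by Lemma 2. The program $\mathsf R$ and the maneuvers have bounded duration and leave $q$ at rest, so Gronwall's inequality applies.

For a hold, the Hessian of $M_q^e$ at $q$ is positive semidefinite. The Hessian of $M_q^{\rm all}$ is at least $\kappa I$ for some $\kappa>0$, because the edges at each vertex span $\mathbb R^d$. Let $\chi(t)$ indicate the times when all arcs are held. With samples within $O(\rho)$ of $q$, the deviation $x=p-q$ satisfies, while it is small,

$$\tfrac{d}{dt}\|x\|\le-\kappa\chi(t)\|x\|+C'(\rho+\|x\|^2).$$

Since $\int_s^t\chi\ge\beta(t-s)-2$, comparison gives $\|x\|=O(\rho)$ for small $\rho$, independently of the duration. ∎

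**Lemma 7.** There is $c>0$ such that, for every probability measure $\mu$ with a density, some epoch takes a set of $\mu$-measure at least $c$ into $\mathcal N$. The epoch can be chosen so that its endpoint map sends measures with a density to measures with a density.

*Proof:* Draw the initial configuration from $\mu$ and run item 1 with $k=n$. Choose the durations of $\mathsf R$ and the edges $e_s$ independently and uniformly. We fix the numbers $a_s,b_s,\eta_s$ successively.

Suppose that the configuration has a density at the start of the $s$th live stage. By (F3), the undelayed flow converges almost surely to a point of $\mathcal D\cup\mathcal L$. For large $a_s$, with probability as close to one as we wish, $y^s$ is either in $\mathcal N$, or in $\mathcal L_\delta$ and so close to $\mathcal L$ that $\mathsf R$ moves it by less than one.

The configuration $y^s$ has a density. Hence, conditionally on $y^s$, the output of $\mathsf R$ almost surely has a density, and Lemma 5 applies. Choose $b_s$ large and then, by (F2), $\eta_s$ small. Outside an event of arbitrarily small probability, the endpoint of the hold satisfies (13) whenever $y^s\notin\mathcal N$ and $e_s$ is compressed. This endpoint again has a density, because for given $y^s$ and $e_s$ the hold is a diffeomorphism onto its image. The induction therefore continues.

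Given the past and $y^s\in\mathcal L_\delta$, the edge $e_s$ is compressed with probability at least $1/|E|$. Thus, with probability at least $\frac12|E|^{-n}$, either some $y^k$ lies in $\mathcal N$, or (14) provides a pair in $\mathcal C$. In both cases, some choice of $k$ and of item 2 ends in $\mathcal N$. The number of these choices does not depend on $\mu$. By averaging, one deterministic epoch succeeds on a set of $\mu$-measure at least $2c$, with $c>0$ independent of $\mu$.

Multiply its durations by a factor slightly greater than one. Since $\mathcal N$ is open, Fatou's lemma keeps the measure of success above $c$. At a fixed initial point, the Jacobian determinant of the endpoint map is analytic in the factor and equals one at factor zero. We may therefore choose the factor so that this determinant is nonzero. The endpoint map, being analytic, is then a local diffeomorphism almost everywhere. ∎

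*Proof of Theorem 3:* The schedule consists of successive epochs, each followed by a live interval of fixed length $L$. By Lemma 2, choose $L$ so that this interval takes any point of $\mathcal N$ at distance $\rho$ from $\mathcal D$ to distance at most $\min\{\rho_1,\rho/(2C)\}$.

Call a solution *captured* once it lies in $\mathcal N$ at the end of an epoch. By Lemma 6, its distance from $\mathcal D$ at the ends of later epochs is at least halved each time. Its displacement in between is bounded by a constant times that distance. It therefore converges to a point of $\mathcal D$. The same estimates give (b).

Give $p(0)$ the standard Gaussian distribution. Before each epoch, apply Lemma 7 to the distribution of the current configuration, conditioned on not having been captured. This distribution has a density by induction. If the conditioning event is null, use any epoch. The probability of not being captured after $k$ epochs is at most $(1-c)^k$. The captured initial configurations therefore have full measure. They form a union of preimages of $\mathcal N$, which is open. This proves (a).

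Finally, each epoch reads a bounded number of samples, all taken during that epoch. This proves (c). ∎

**Discussion 1.** The exceptional set in (a) cannot be empty, since equilibria and configurations in a hyperplane remain so under all delays with $\tau_{ij}(t)\le t$. The limit has the desired edge lengths, and it is congruent to $p^*$ when $(G,p^*)$ is globally rigid. For a given initial density, one can also switch the delays off after $k$ epochs. The delays are then bounded, and the probability of convergence is at least $1-(1-c)^k$.

## V. An Explicit Example

The following example is computed exactly and shows the mechanism of Theorem 1.

**Example 1.** Take four agents on a complete graph, with the unit square as the desired formation and the law of [1], that is, (2) with $\epsilon=0$ and $k_v=1$. Place agents $1,2,4,3$, in this order, around a rectangle with horizontal side $a=(3+\sqrt3)/6$ and vertical side $\sqrt2a$. The horizontal sides and the diagonals have desired length $1$, and the vertical sides have desired length $\sqrt2$.

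With $s=2-\sqrt3$, we have $\omega_e=-s$ on the four sides and $\omega_e=s$ on the diagonals, so this is a spurious equilibrium (compare [5]). Any perturbation is the sum of an affine field and an alternating field $(w,-w,w,-w)$, and the Hessian has no cross term between them. It is positive on affine fields other than infinitesimal rigid motions, and it equals $8(1-s)\|w\|^2$ on the alternating field. Without delay, the wrong shape therefore attracts an open set of initial conditions.

Now delay one horizontal link by $\tau$ in both directions. For the vertical translation $x=\mathbf 1_4\otimes(0,1)^T$,

$$x^T\Delta(\lambda)x=4\lambda-2s(1-e^{-\lambda\tau}).$$

If $\tau>4+2\sqrt3$, this is negative for small $\lambda>0$. Since $\Delta(\lambda)$ is symmetric and is positive definite for large $\lambda$, there is a positive characteristic root. One delayed link thus destabilizes the wrong equilibrium, while the square remains exponentially stable by Lemma 2 and Remark 2.

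## VI. Conclusion

Link delays can distinguish correct formations from incorrect equilibria without any change to the control law. For generic rigid formations of single-integrator agents under analytic gradient laws, generic long constant delays leave exactly the correct equilibria stable, and a suitable open-loop schedule gives convergence from almost every initial configuration. The proofs rely on compactness and give no estimates of $T_0$, $c$ or the epoch lengths. It remains open whether bounded or order-preserving delays suffice for almost global convergence, and whether the schedule can be combined with the neuro-adaptive inner loop of [1].
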